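# Inverse Entailment in the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muggleton made Inverse Entailment (IE) complete for Horn background theories by enlarging the bottom set, at the price of soundness. This paper asks whether further examples remove the wrong hypotheses. Say that a clause $H$ *survives* a target clause $C$ if IE derives $H$ from every example of $C$. In function-free languages survival is exactly entailment. With function symbols it is not. Under the empty background theory, a Horn clause $H$ survives $C$ if and only if it entails $C$ or generates infinitely many atoms from the body of $C$. Two main theorems are proved, both for the empty background theory. First, once a unary function symbol and a predicate of arity nine are available, no decidable transitive relation on definite clauses lies between implication and derivability by IE. The proof also extends the Marcinkowski–Pacholski undecidability theorem to finite models. Second, in a fixed language with a binary function symbol, it is $\Pi^0_2$-complete to decide whether a definite clause survives only the clauses it entails. Equivalently, it is $\Pi^0_2$-complete to decide whether forward chaining with one clause terminates on every finite set of facts. Two body atoms suffice in both theorems. With at most one body atom, both survival and termination are decidable.

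## 1 Introduction

In [16] Muggleton answers Yamamoto's proof [19] that Inverse Entailment (IE) [15] is incomplete. He enlarges the bottom set, shows that every correct hypothesis can then be derived, and notes that some incorrect ones can be derived as well. Later complete methods [8, 20] use different constructions. The present paper keeps the enlarged bottom set and examines its errors.

A learner normally has many examples, and may discard any hypothesis which cannot be derived from one of them. Completeness guarantees that a hypothesis entailing the target is never discarded. *Is every other hypothesis discarded eventually?* The question does not arise for a sound method, and appears not to have been asked for this one. The answer turns on whether forward chaining terminates, and it leads to two results about single Horn clauses.

The first concerns implication. Schmidt-Schauß [17] proved implication between clauses undecidable, and decidable when the implying clause has two literals. Marcinkowski and Pacholski [12] proved undecidability for Horn clauses with two body atoms, and Marcinkowski [11] showed that the implying clause can be fixed. Theorem 3 strengthens this by a short direct construction. For one fixed clause with two body atoms, the clauses it implies cannot be recursively separated from those with a finite countermodel.

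The second concerns termination on all finite sets of facts. The closest results known to us are about sets of existential rules. Termination of the oblivious chase is $\Sigma^0_1$-complete [5, 13], and that of the core chase is $\Pi^0_2$-complete [7]; see [2] for an overview. Theorem 4 obtains $\Pi^0_2$-completeness for a single definite clause with two body atoms, where function symbols may occur in the body.

Notation is fixed in Section 2. Section 3 defines survival, characterises it, and returns to Yamamoto's example. The main theorems occupy Sections 4 and 5. Section 6 treats shorter clauses and general background programs, and Section 7 closes with an open problem.

## 2 Preliminaries

### 2.1 Clauses and Herbrand models

Clauses are written in a finite language $L$ without equality and with at least one constant. Theories are finite. A definite clause is *range-restricted* if each variable of its head occurs in its body. Each underscore in a clause stands for a new variable. The number $n$ is identified with the term $s^n(0)$.

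For a clause $E$, the set $\overline{E}$ consists of the complements of the literals of $E$, with each variable $x$ replaced by a Skolem constant $c_x$. Herbrand models of $T\cup\overline{E}$ are taken over the universe $U(E)$ generated by $L$ and these constants. This convention makes the condition on Herbrand bases in [16, Theorem 2] automatic. A Herbrand model is *finite* if it contains finitely many atoms.

If $T$ is Horn and $T\not\models E$, then $T\cup\overline{E}$ has a least Herbrand model $M(T\cup\overline{E})$ [16, Corollary 1].

**Definition 1. Terminating theory.** A Horn theory $T$ is *terminating* if $M(T\cup\overline{E})$ is finite for every clause $E$ with $T\not\models E$.

For a definite program this says that forward chaining from any finite set of ground atoms produces finitely many atoms. The empty theory is terminating, and so is every Horn theory in a function-free language.

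*Remark 1.* **Recognising finite models.** For a definite clause $H$, the existence of a finite Herbrand model of $\{H\}\cup\overline{E}$ is semi-decidable. Indeed, the body of $H$ has finitely many matches in a given finite set. For each match one can either list the ground instances of the head or see that there are infinitely many.

### 2.2 The enlarged bottom set

Let $B$ be a Horn theory with $B\not\models E$, and write $M_E=M(B\cup\overline{E})$. The enlarged bottom set of [16] is

$$BOT(B,E)=\{\neg a \mid a\in M_E\}\cup\{a\mid a\notin M_E\},$$

where $a$ ranges over the ground atoms on $U(E)$. A clause $H$ is *derived by IE* from $E$ if $H\theta\subseteq BOT(B,E)$ for some $\theta$. Thus **$H$ is derived from $E$ exactly when $H$ is false in $M_E$**. Muggleton's completeness theorem states that this holds whenever $B\cup\{H\}\models E$.

### 2.3 Counter machines

The *operations* are four partial functions on the natural numbers: $\mathit{inc}(n)=n+1$, $\mathit{dec}(n+1)=n$, $\mathit{nop}(n)=n$ and $\mathit{zero}(0)=0$. A $d$-counter machine has finitely many states and transitions $(\ell,a_1,\dots,a_d,\ell')$, where at most one of the operations $a_i$ differs from $\mathit{nop}$. Such a transition leads from the configuration $(\ell,v_1,\dots,v_d)$ to $(\ell',a_1(v_1),\dots,a_d(v_d))$ when these values are defined. Machines are deterministic: at most one transition applies to any configuration.

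A two-counter machine starts in $(\ell_0,0,0)$, and *accepts* if it reaches $(\mathit{acc},0,0)$. These machines simulate Turing machines [14]. Hence those which accept are recursively inseparable from those which halt without accepting.

$W_e$ denotes the $e$-th recursively enumerable set. The set $\{e\mid W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete, and $\{e\mid W_e\text{ is not cofinite}\}$ is $\Pi^0_3$-complete [18].

## 3 IE and survival

**Definition 2. Survival.** Let $B$ be a Horn theory. An *example* of a clause $C$ is a clause $E$ such that $B\cup\{C\}\models E$ and $B\not\models E$. A clause $H$ *survives* $C$, written $H\sqsupseteq_B C$, if $H$ is derived by IE from every example of $C$. IE is *sound in the limit for $H$* if $B\cup\{H\}\models C$ for every clause $C$ which $H$ survives.

There is a second route to the same relation. Yamamoto [19] showed that the original IE inverts a generality order, namely relative subsumption. One may ask which generality orders are compatible with the enlarged IE.

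**Definition 3. Admissible relation.** A relation $\geq$ on clauses is *admissible* under $B$ if it is transitive and

- (a) $B\cup\{H\}\models E$ implies $H\geq E$;
- (b) if $H\geq E$ and $B\not\models E$, then $H$ is derived by IE from $E$.

Entailment relative to $B$ is the least admissible relation.

**Theorem 1. The survival order.** *Let $B$ be a Horn theory. Then $H\sqsupseteq_B C$ if and only if $H$ is false in every model $M_E$ in which $C$ is false. Moreover, $\sqsupseteq_B$ is the greatest admissible relation.*

**Proof.** By completeness, $C$ is false in $M_E$ for each of its examples $E$. This gives the "if" direction.

Now let $H\sqsupseteq_B C$, and let a ground instance $C\theta$ be false in $M_E$. Form $E'$ by adding the literals of $C\theta$ to $E$, with Skolem constants turned back into variables. Then $U(E')=U(E)$, $\overline{E'}\supseteq\overline{E}$, and $M_E$ satisfies $\overline{E'}$. Hence $B\not\models E'$ and $M_{E'}=M_E$. Since $C$ subsumes $E'$, the clause $E'$ is an example of $C$. So $H$ is false in $M_E$.

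This characterisation shows that $\sqsupseteq_B$ is transitive and satisfies (a). It satisfies (b) because a clause not entailed by $B$ is an example of itself.

Finally, let $\geq$ be admissible and $H\geq C$. For any example $E$ of $C$, condition (a) gives $C\geq E$. So $H\geq E$, and by (b) $H$ is derived from $E$. ∎

**Theorem 2. Survival and finite Herbrand models.** *Let $B$ be a terminating Horn theory and let $H,C$ be clauses. Then $H\sqsupseteq_B C$ if and only if $B\cup\{H\}\cup\overline{C}$ has no finite Herbrand model. If $H$ does not survive $C$, then it fails to be derived from some example obtained by adding negative literals to $C$.*

**Proof.** Let $N$ be a finite Herbrand model of $B\cup\{H\}\cup\overline{C}$. Form $E$ by adding $\neg a$ to $C$ for each $a\in N$, with Skolem constants turned back into variables. Then $\overline{E}=\overline{C}\cup N$. So $B\not\models E$ and $M_E=N$. Thus $E$ is an example of $C$ from which $H$ is not derived.

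Conversely, suppose that $H$ does not survive $C$. By Theorem 1 some $M_E$ satisfies $H$ and falsifies a ground instance $C\theta$. Let $h:U(C)\to U(E)$ replace each $c_x$ by $x\theta$, and put $N=\{a\mid h(a)\in M_E\}$.

The map $h$ sends ground instances of a clause of $L$ to ground instances of the same clause. Hence $N$ satisfies $B\cup\{H\}$. It satisfies $\overline{C}$ because $C\theta$ is false in $M_E$. Since $M_E$ is finite and $h$ never shortens an atom, the atoms of $N$ have bounded size. So $N$ is finite. ∎

The first half of this proof is the familiar conversion of an interpretation into a clausal example, used for instance in [10].

**Corollary 1. Soundness in the limit (function-free case).** *If $L$ is function-free and $B$ is Horn, then $H\sqsupseteq_B C$ if and only if $B\cup\{H\}\models C$.*

**Proof.** In this case every Herbrand model is finite. ∎

**Corollary 2. Soundness in the limit is termination.** *Let $B$ be a terminating Horn theory and $H$ a Horn clause. Then $H\sqsupseteq_B C$ if and only if either $B\cup\{H\}\models C$ or $M(B\cup\{H\}\cup\overline{C})$ is infinite. Hence IE is sound in the limit for $H$ if and only if $B\cup\{H\}$ is terminating.*

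**Proof.** A satisfiable Horn theory has a finite Herbrand model exactly when its least one is finite. ∎

*Example 1.* **Yamamoto's example, with and without flattening.** Let

$$B=\{\,even(0)\leftarrow,\quad even(s(x))\leftarrow odd(x)\,\},$$
$$C= odd(s(x))\leftarrow even(x),\qquad H= odd(s(s(x)))\leftarrow even(x).$$

The theory $B$ is terminating. The least model of $B\cup\{H\}$ consists of the atoms $even(3n)$ and $odd(3n+2)$, so $H$ does not explain the example $odd(3)$ of $C$. But no finite Herbrand model of $B$ satisfies $H$. Therefore $H$ is derived from every example of every target.

The unsound hypothesis displayed in [16] is the flattened form of this same $H$:

$$odd(u)\leftarrow s(v,u),s(w,v),even(w).$$

Under the flattened background theory it is removed by a single further example,

$$odd(z)\leftarrow s(0,x),s(x,y),s(y,z),odd(y).$$

Flattening has turned a permanent error into a temporary one.

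## 4 No admissible relation is decidable

In this section and the next, $B$ is empty and the subscript on $\sqsupseteq$ is dropped. Let $H_0$ be the clause

$$\begin{aligned}
p(r,s(x),q',s(y),r;\ q',v,w,y)\leftarrow{}& p(q,x,q',y,r;\ \_,\_,\_,\_),\\
& p(\_,\_,\_,\_,\_;\ q,x,v,w).
\end{aligned}$$

The semicolon is only a visual aid. It separates the first five arguments, called an *entry*, from the last four, called a *record*. An entry $(q,x,q',y,r)$ *matches* a record $(q,x,v,w)$. From such a pair $H_0$ produces the record $(q',v,w,y)$ and the entry $(r,s(x),q',s(y),r)$, called the *shift* of the old entry.

Records will hold machine configurations, and entries will hold a table of the counter operations. The table is extended only when a record uses it. This is what keeps the least model finite when the machine halts.

**Lemma 1. Simulation on demand.** *From a two-counter machine one can compute a finite set $A$ of ground atoms and a ground atom $g$ such that, for $N=M(\{H_0\}\cup A)$,*

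1. *$g\in N$ if and only if the machine accepts;*
2. *$N$ is finite if and only if the machine reaches finitely many configurations.*

**Proof.** The *modes* are two symbols $c$ and $\bot$, the four operations, and the sixteen pairs of operations. Code the modes by distinct numerals. Likewise code the states, together with an extra symbol $\dagger$, by distinct numerals. The *legal entries* are of three kinds.

- (E0) $(c,\ell,(a,b),\ell',\bot)$, where either $(\ell,a,b,\ell')$ is a transition, or $\ell$ is any state, $a,b$ are any operations and $\ell'=\dagger$.
- (E1) $((a,b),m,b,a(m),r)$, where $a(m)$ is defined. Here $r=\bot$ if $a=\mathit{zero}$, and $r=(a,b)$ otherwise.
- (E2) $(b,n,c,b(n),r)$, where $b(n)$ is defined. Here $r=\bot$ if $b=\mathit{zero}$, and $r=b$ otherwise.

The *height* of an entry of kind E1 or E2 is its second argument. Two facts follow from the definitions.

- (i) The shift of a legal entry is legal or begins with $\bot$.
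- (ii) A legal entry of height $k+1\geq2$ is the shift of a legal entry of the same kind and of height $k$.

Let $A$ consist of the atoms $p(e;\,c,\ell_0,0,0)$, where $e$ is a legal entry of kind E0 or of height at most 1.

*What can be derived.* Take a reachable configuration $(\ell,m,n)$ and an entry $(c,\ell,(a,b),\ell',\bot)$ of kind E0. Call the following records *legal*, as far as they are defined:

$$(c,\ell,m,n),\quad ((a,b),m,n,\ell'),\quad (b,n,\ell',a(m)),\quad (c,\ell',a(m),b(n)). \tag{1}$$

Each is produced from its predecessor by an entry of kind E0, E1 and E2 respectively. The last record either represents a reachable configuration, or has $\ell'=\dagger$ and matches no legal entry. Hence a legal entry and a matching legal record produce a legal record. No legal record begins with $\bot$. By (i) and induction on derivations, every record in $N$ is legal, and every entry in $N$ is legal or begins with $\bot$.

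*What must be derived.* We claim that for each reachable configuration $(\ell,m,n)$ the following occur in $N$: the record $(c,\ell,m,n)$, all E1 entries of height at most $m$, and all E2 entries of height at most $n$.

This holds for the initial configuration. Suppose it holds for $(\ell,m,n)$. The E0 entries with $\ell'=\dagger$ produce the records $((a,b),m,n,\dagger)$ for all $a,b$. Those with $a=\mathit{nop}$ in turn produce $(b,n,\dagger,m)$ for all $b$. These records match every E1 entry of height $m$ and every E2 entry of height $n$, so the shifts of those entries occur in $N$. By (ii) and the choice of $A$, all E1 entries of height $m+1$ and all E2 entries of height $n+1$ occur in $N$. If the configuration has a successor, the three steps in (1) produce its record. Counters grow by at most one, so the claim holds for the successor.

*Finiteness.* If infinitely many configurations are reachable, the claim shows that $N$ is infinite. Otherwise there are finitely many legal records, each matching finitely many legal entries. Every atom of $N\setminus A$ is determined by such a pair, so $N$ is finite.

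*Acceptance.* Put

$$g=p(\bot,s(\mathit{acc}),(\mathit{nop},\mathit{nop}),s(\dagger),\bot;\ (\mathit{nop},\mathit{nop}),0,0,\dagger).$$

This atom is not in $A$. It can be produced only from an entry $(q,\mathit{acc},(\mathit{nop},\mathit{nop}),\dagger,\bot)$ and a record $(q,\mathit{acc},0,0)$. The entry must be legal, which forces $q=c$, and this entry occurs in $A$. So $g\in N$ exactly when the record $(c,\mathit{acc},0,0)$ occurs in $N$, that is, when the machine accepts. ∎

**Theorem 3. Inseparability.** *Let $B$ be empty and let $L$ contain the symbols of $H_0$ and the constant $0$.*

1. *The ground definite clauses which $H_0$ entails are recursively inseparable from those which $H_0$ does not survive.*
2. *No admissible relation is decidable. This remains true if Definition 3 is restricted to definite clauses.*
3. *The set of clauses which $H_0$ survives is $\Pi^0_1$-complete.*

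**Proof.** Given a machine, let $E$ be the clause $g\leftarrow A$ from Lemma 1. If the machine accepts, then $H_0\models E$. If it halts without accepting, then $N$ is a finite Herbrand model of $\{H_0\}\cup\overline{E}$, so $H_0$ does not survive $E$. This proves 1.

Let $\geq$ be admissible on definite clauses, and let $E$ be any definite clause. If $H_0\models E$, then $H_0\geq E$. If $H_0$ does not survive $E$, then Theorem 2 gives a *definite* example $E'$ of $E$ from which $H_0$ is not derived. Now $E\geq E'$ by (a), and $H_0\not\geq E'$ by (b). So $H_0\not\geq E$. Thus $\{E\mid H_0\geq E\}$ separates the two sets in 1, which proves 2.

Membership in $\Pi^0_1$ follows from Theorem 2 and Remark 1. For hardness, simulate a given Turing machine by a two-counter machine which counts the simulated steps and never accepts. It reaches infinitely many configurations exactly when the Turing machine does not halt. Lemma 1 and Corollary 2 now give 3. ∎

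**Corollary 3. Horn implication in finite structures.** *The ground definite clauses entailed by $H_0$ are recursively inseparable from those false in some model of $H_0$ with a finite domain. In particular, implication by $H_0$ over finite structures is undecidable.*

**Proof.** Suppose the machine halts without accepting. Choose $K$ greater than every numeral in $N$ and in $g$. On $\{0,\dots,K\}$ interpret $s(x)$ as $\min(x+1,K)$ and $p$ as $N$. An assignment satisfying the body of $H_0$ uses only numbers below $K$, on which $s$ is the true successor. So this structure satisfies $H_0$. It falsifies $g\leftarrow A$. ∎

## 5 Soundness in the limit

This section determines how hard it is to recognise the hypotheses for which IE is sound in the limit. The language has a binary predicate $p$, the constant $0$, a unary symbol $s$ and a binary symbol $f$. The tuple $\langle t_1,\dots,t_k\rangle$ abbreviates $f(t_1,f(t_2,\dots f(t_k,0)\dots))$.

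Lemma 1 is of no use here, since it stores the machine in the facts and the facts are now arbitrary. The machine must be written into one clause, which cannot branch on cases. We therefore make the clause check a *bound* on the behaviour of the machine, at all configurations at once.

**Definition 4. Bounded machine.** Let some transitions of a counter machine be marked as *ticks*, all of whose operations are $\mathit{nop}$. The machine is *bounded* if there is a $K$ such that no run, from any configuration, contains more than $K$ ticks.

**Lemma 2. Boundedness is hard.** *From $e$ one can compute a machine which is bounded if and only if $W_e$ is finite.*

**Proof.** The machine repeats the following loop, which contains its only tick. It empties all counters but the first. Keeping the value $k$ of the first counter, it enumerates $W_e$ until more than $k$ distinct elements have appeared. It then increments the first counter and ticks.

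If $W_e$ is infinite, a run from the start of the loop ticks infinitely often. If $W_e$ is finite, any run is at the start of the loop after its first tick, and ticks at most $|W_e|$ more times. ∎

**Definition 5. Persistent system.** A *system* $S$ is a finite set of range-restricted definite clauses with non-empty bodies, over auxiliary unary predicates, such that each predicate heads exactly one clause. For a set $I$ of ground atoms, $T_S(I)$ is the set of heads of ground instances of these clauses whose bodies lie in $I$. The system is *persistent* if there is a finite $I$ such that every $T_S^n(I)$, $n\geq0$, contains an atom of every predicate.

Note that $T_S(I)$ need not contain $I$.

**Lemma 3. From machines to systems.** *From a machine with ticks one can compute a system which is persistent if and only if the machine is bounded.*

**Proof.** Let the machine have $d$ counters. The predicates are $V$, with the clause $V(x)\leftarrow V(x)$, and $X_Z$ for each $Z\subseteq\{1,\dots,d\}$.

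Let $\gamma=\langle x_\ell\rangle_\ell$ and $\gamma^i=\langle x^i_\ell\rangle_\ell$, for $1\leq i\leq d$, be tuples of distinct variables indexed by the states. Take further variables $w_{ij}$, where $w_{ij}$ and $w_{ji}$ are the same variable. Put $\tau_i=\langle\gamma^i,w_{i1},\dots,w_{id}\rangle$, and consider

$$X_Z(\langle\gamma,\tau_1,\dots,\tau_d\rangle)\leftarrow V(\gamma),\ X_{Z\setminus\{1\}}(\tau_1),\ \dots,\ X_{Z\setminus\{d\}}(\tau_d). \tag{2}$$

The *equations for $Z$* are obtained from the transitions as follows.

| Transition from $\ell$ to $\ell'$ | Equation |
|---|---|
| tick | $x_\ell=s(x_{\ell'})$ |
| only $\mathit{nop}$, and not a tick | $x_\ell=x_{\ell'}$ |
| $\mathit{inc}$ on counter $i$ | $x_\ell=x^i_{\ell'}$ |
| $\mathit{dec}$ on counter $i$ | $x^i_\ell=x_{\ell'}$ |
| $\mathit{zero}$ on counter $i$ | $x_\ell=x_{\ell'}$ if $i\in Z$, and none otherwise |

The clause for $X_Z$ is (2) with a most general unifier of these equations applied. It is range-restricted, and its ground instances are exactly the ground instances of (2) which satisfy the equations. If the equations for some $Z$ have no unifier, we output instead the non-persistent system $\{V(x)\leftarrow V(s(x))\}$.

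For $v\in\mathbb{N}^d$ write $Z(v)=\{i\mid v_i=0\}$ and $|v|=\sum_i v_i$. Let $e_i$ be the $i$-th unit vector, so that $Z(v+e_i)=Z(v)\setminus\{i\}$.

*Bounded implies persistent.* Let $\gamma_v$ be the tuple whose $\ell$-th component is the number of ticks in the run from $(\ell,v)$. By determinism, $\gamma=\gamma_v$ and $\gamma^i=\gamma_{v+e_i}$ solve the equations for $Z(v)$. Every $Z$ has the form $Z(v)$, so all the unifiers exist. Define

$$t^0_v=\langle\gamma_v,0,\dots,0\rangle,\qquad t^{n+1}_v=\langle\gamma_v,t^n_{v+e_1},\dots,t^n_{v+e_d}\rangle .$$

Let $I$ consist of all the atoms $V(\gamma_v)$ and $X_{Z(v)}(t^0_v)$. This set is finite because the machine is bounded. By induction on $n$, we have $X_{Z(v)}(t^n_v)\in T_S^n(I)$ for all $v$. In the step from $n$ to $n+1$, the variable $w_{ij}$ takes the value $0$ if $n=0$, and $t^{n-1}_{v+e_i+e_j}$ otherwise. So the system is persistent.

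*Persistent implies bounded.* Let $I$ witness persistence, and let $K$ bound the sizes of its atoms. The $V$-atoms of each $T_S^n(I)$ are those of $I$. Take any finite run, and choose $n$ such that $|v|<n-1$ for all counter vectors $v$ on it. Choose an atom $X_{\{1,\dots,d\}}(t_\varepsilon)\in T_S^n(I)$.

Unfolding its derivation gives a term $t_u$ for each word $u$ over $\{1,\dots,d\}$ of length at most $n$, with $X_{Z}(t_u)\in T_S^{n-|u|}(I)$. Here $Z$ is the set of letters absent from $u$. For $|u|<n$ this atom is the head of an instance of the clause for $X_Z$. Thus

$$t_u=\langle\gamma_u,t_{u1},\dots,t_{ud}\rangle\quad\text{with}\quad V(\gamma_u)\in I.$$

Since $w_{ij}$ and $w_{ji}$ coincide, $t_{uij}=t_{uji}$ for $|u|\leq n-2$. Also, $t_{uu'}$ is a subterm of $t_u$ at a position which depends only on $u'$. So adjacent letters of an index can be exchanged, and $t_u$ depends only on the vector $v$ of letter counts of $u$. We may therefore write $\gamma_v$ for $\gamma_u$. For $|v|<n-1$, the tuples $\gamma_v,\gamma_{v+e_1},\dots,\gamma_{v+e_d}$ solve the equations for $Z(v)$.

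Attach to each configuration $(\ell,v)$ of the run the $\ell$-th component of $\gamma_v$. By the equations, this term loses one $s$ at each tick and is unchanged by every other step. Its initial size is at most $K$. So the run has at most $K$ ticks. ∎

The next proof begins by merging clauses side by side, a device familiar from single-rule Datalog (see [6]). It then replaces the long body by a pipeline, which doubles the number of available premises at each step.

**Lemma 4. From systems to one clause.** *From a system $S$ one can compute a range-restricted definite clause $H$ with two body atoms such that $S$ is persistent if and only if $\{H\}$ is not terminating.*

**Proof.** *Merging.* Let the predicates of $S$ be $X_1,\dots,X_r$. Rename its clauses apart, let their heads be $X_j(t_j)$, and put $t=\langle t_1,\dots,t_r\rangle$. For each body atom $X_j(u')$, form the $r$-tuple with $u'$ in place $j$ and new variables elsewhere. List these tuples as $u_1,\dots,u_m$, with repetitions so that $m=2^h$ for some $h\geq1$. For a set $Y$ of ground terms put

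$$R(Y)=\{t\theta\mid u_1\theta,\dots,u_m\theta\in Y\}.$$

Let $\pi(Y)$ be the set of atoms $X_j(y_j)$ with $\langle y_1,\dots,y_r\rangle\in Y$. Let $\times(I)$ be the set of tuples $\langle y_1,\dots,y_r\rangle$ with $X_j(y_j)\in I$ for all $j$. Then $R(Y)=\times(T_S(\pi(Y)))$. Also $\pi(\times(I))=I$ whenever $\times(I)$ is non-empty. It follows that $S$ is persistent if and only if

$$\text{there is a finite } Y \text{ such that } R^a(Y)\neq\emptyset\text{ for all } a. \tag{3}$$

*The pipeline.* Let $u$ be the balanced $f$-tree of depth $h$ with leaves $u_1,\dots,u_m$. With new variables $z,x_k,y_k$, let $H$ be

$$\begin{aligned}
p(s(z),\langle t,f(x_0,y_0),\dots,f(x_{h-1},y_{h-1})\rangle)\leftarrow{}& p(z,\langle x_0,\dots,x_{h-1},u\rangle),\\
& p(z,\langle y_0,\dots,y_{h-1},y_h\rangle).
\end{aligned}$$

Write $f(Y,Y)=\{f(y,y')\mid y,y'\in Y\}$. Put $Y^{[0]}=Y$ and $Y^{[k+1]}=f(Y^{[k]},Y^{[k]})$, so that $R(Y)=\{t\theta\mid u\theta\in Y^{[h]}\}$. Define a monotone map on sequences $\mathbf{Y}=(Y_0,\dots,Y_h)$ of sets by

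$$\Psi(\mathbf{Y})=\big(\{t\theta\mid u\theta\in Y_h\},\ f(Y_0,Y_0),\ \dots,\ f(Y_{h-1},Y_{h-1})\big).$$

In a set of atoms, *level* $z$ is the set of terms $y$ for which $p(z,y)$ is present. Suppose the $(h+1)$-tuples at level $z$ have projections $\mathbf{Y}$. Then the tuples which $H$ produces from them at level $s(z)$ lie in the product of the components of $\Psi(\mathbf{Y})$. If level $z$ is the whole product of non-empty sets $Y_0,\dots,Y_h$, then they fill that product, because different components of the body tuples share no variables.

*Persistence implies non-termination.* Take $Y$ as in (3), and put $\mathbf{Y}=(Y^{[0]},\dots,Y^{[h]})$. By induction on $n$, component $k$ of $\Psi^n(\mathbf{Y})$ equals $(R^a(Y))^{[k]}$ for some $a$ depending on $n$ and $k$. It is therefore non-empty. Start from the finite set of facts whose level $0$ is the product of the components of $\mathbf{Y}$. Then every level $s^n(0)$ of the least model is non-empty.

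*Non-termination implies persistence.* Let $A$ be a finite set of facts with $M(\{H\}\cup A)$ infinite. Each level $z$ of this model is finite, by range restriction and induction on the size of $z$. Each non-empty level has the form $s^k(z_0)$, where $z_0$ is the first argument of an atom of $A$. So for some such $z_0$, infinitely many levels $s^k(z_0)$ are non-empty.

Choose $z_1=s^k(z_0)$ larger than every term in $A$. Each level $s^n(z_1)$ consists entirely of tuples produced from the level below. If one of these levels were empty, all later ones would be. So they are all non-empty.

Let $\mathbf{Y}$ be the projections of level $z_1$. The projections of level $s^n(z_1)$ are contained in $\Psi^n(\mathbf{Y})$, so every component of $\Psi^n(\mathbf{Y})$ is non-empty. Component $0$ of $\Psi^{a(h+1)}(\mathbf{Y})$ is $R^a(Y_0)$. Hence $Y_0$ satisfies (3). ∎

**Theorem 4. Complexity of soundness in the limit.** *Let $B$ be empty and $L=\{p,0,s,f\}$ as above. The definite clauses $H$ for which IE is sound in the limit are exactly those for which $\{H\}$ is terminating, and they form a $\Pi^0_2$-complete set. Hardness holds for range-restricted clauses with two body atoms.*

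**Proof.** The two descriptions agree by Corollary 2. Termination says that for every $E$, either $H\models E$ or $\{H\}\cup\overline{E}$ has a finite Herbrand model. Both alternatives are semi-decidable, the second by Remark 1. So the set is in $\Pi^0_2$. Lemmas 2, 3 and 4 compute from $e$ a clause of the stated form which is terminating if and only if $W_e$ is infinite. ∎

## 6 Shorter clauses and richer backgrounds

### 6.1 One body atom

The number of body atoms in Theorems 3 and 4 cannot be reduced. The proof uses two published results.

- The set of words reachable from a finite set under finitely many prefix rewriting rules is effectively regular [1].
- Given terms $a,b$, it is decidable whether $a\sigma=b\sigma\tau$ for some substitutions $\sigma,\tau$. This is semi-unification of a single pair [9].

The treatment of endless derivations below follows ideas in [3, 17]. It matters that the facts are ground, since top-down halting for one such clause and a non-ground goal is undecidable [4].

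**Theorem 5. Decidability for one body atom.** *Let $B$ be empty and let $H$ be a definite clause with at most one body atom. It is decidable whether $H$ survives a given clause, and whether IE is sound in the limit for $H$.*

**Proof.** By Corollary 2 it suffices to decide whether forward chaining gives a finite model from a given finite set of facts, and whether it does so from all such sets. When the model is finite it can be computed, and entailment can be read off.

Both questions are trivial if $L$ is function-free, so suppose it is not. A unit clause gives an infinite model exactly when it is not ground. If $H=a\leftarrow b$ is not range-restricted, it gives an infinite model exactly when some fact is an instance of $b$.

In the remaining case $H$ defines a partial function $\rho:b\theta\mapsto a\theta$ on ground atoms, where we allow infinitely many Skolem constants. The least model is the union of the orbits of the facts. Call an atom *endless* if all powers of $\rho$ are defined on it. An atom which is not endless has a finite orbit.

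*Deciding endlessness.* Let $D_n$ be the domain of $\rho^n$. Unifying each head with the next body in $n$ renamed copies of $H$ shows that $D_n$ is empty or is the set of ground instances of a computable instance $g_n$ of $b$. As $D_{n+1}\subseteq D_n$, the atom $g_{n+1}$ is an instance of $g_n$. If the two are variants, then $D_{n+1}=D_n$. The sequence is then constant from $n$ onwards, because $D_{k+1}=\rho^{-1}(D_k)$.

A ground atom has finitely many generalisations up to renaming. So on computing $g_1,g_2,\dots$ we eventually find either that the atom is outside some $D_n$, or that the sequence has become constant and the atom is endless.

*Deciding finiteness of an endless orbit.* Regard positions in atoms as words, and let $P_n$ be the set of positions of the $n$-th atom of the orbit. For each variable $x$ of $b$, fix a position $v_x$ at which it occurs in $b$. Then

$$P_{n+1}=\mathrm{Pos}(a)\cup\{uw\mid \text{some variable } x \text{ occurs at } u \text{ in } a,\text{ and } v_xw\in P_n\}.$$

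Hence $\bigcup_nP_n$ is the set reachable from $P_0\cup\mathrm{Pos}(a)$ under the prefix rules $v_x\to u$. It is effectively regular, so its finiteness is decidable. It is finite exactly when the orbit is, since the orbit uses finitely many symbols.

*Deciding termination.* If $a\sigma=b\sigma\tau$, then $\rho$ maps ground instances of $b\sigma$ to ground instances of $b\sigma$, so endless atoms exist. Conversely, suppose an endless atom exists. Then the $g_n$ become constant at some $g=b\sigma$, and the endless atoms are the ground instances of $g$. Let $g^*$ be $g$ with its variables replaced by distinct Skolem constants. The atom $\rho(g^*)$ is endless, so it is an instance of $g$. This gives $a\sigma=b\sigma\tau$ for some $\tau$.

So we first test for semi-unifiability. If the test fails, $\{H\}$ is terminating. Otherwise we compute $g^*$. Every endless orbit is an image of the orbit of $g^*$ under a replacement of Skolem constants. Hence $\{H\}$ is terminating exactly when this one orbit is finite. ∎

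### 6.2 Non-terminating background theories

**Theorem 6. Survival under a background program.** *Let $H=p(s(x))\leftarrow p(x)$ and let $C$ be the goal $\leftarrow p(0)$. Given a definite program $B$, in a language whose only function symbols are $0$ and $s$, it is $\Pi^0_3$-complete to decide whether $H\sqsupseteq_B C$.*

**Proof.** Membership in $M_E$ is semi-decidable, so falsity of $H$ in $M_E$ is a $\Sigma^0_2$ condition. Being an example of $C$ is a Boolean combination of $\Sigma^0_1$ conditions. Quantifying over $E$ puts survival in $\Pi^0_3$.

For hardness, take a counter machine which reaches the state $\mathit{halt}$ from $(\ell_0,n,0,\dots,0)$ exactly when $n\in W_e$. For each transition from $\ell$ to $\ell'$, let $B$ contain

$$h_\ell(z,t_1,\dots,t_d)\leftarrow h_{\ell'}(z,t'_1,\dots,t'_d).$$

Here $(t_i,t'_i)$ is $(x_i,s(x_i))$, $(s(x_i),x_i)$, $(x_i,x_i)$ or $(0,0)$, according as the $i$-th operation is $\mathit{inc}$, $\mathit{dec}$, $\mathit{nop}$ or $\mathit{zero}$. Add the clauses

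$$h_{\mathit{halt}}(z,x_1,\dots,x_d)\leftarrow\qquad\text{and}\qquad p(z)\leftarrow h_{\ell_0}(z,z,0,\dots,0).$$

Within each clause all atoms have the same first argument. Hence, for every $n$ which is not the first argument of an atom of $\overline{E}$, we have $p(n)\in M_E$ if and only if $n\in W_e$.

If $H$ does not survive $C$, then some $M_E$ contains $p(0)$ and satisfies $H$. It contains every $p(n)$, so $W_e$ is cofinite. Conversely, suppose $W_e$ omits only $n_1,\dots,n_k$. Let $E$ be the goal $\leftarrow p(0),p(n_1),\dots,p(n_k)$. This is an example of $C$, the universe $U(E)$ consists of the numerals, and $M_E$ contains every $p(n)$. So $H$ is not derived from $E$. ∎

## 7 Discussion

The enlarged bottom set of [16] admits incorrect hypotheses. For Horn hypotheses and terminating background theories, Corollary 2 sorts them into two kinds. Those which generate finitely many atoms from the body of the target are removed by one further example. Those which generate infinitely many are never removed. Only the first kind occurs in function-free languages, so there the enlarged IE is both sound and complete in the limit.

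With function symbols, Theorem 1 identifies the greatest generality order compatible with the enlarged IE. Theorem 3 shows that, in general, no decidable order can take its place, even with no background knowledge. Theorem 4 shows that the hypotheses on which the method can be trusted in the limit cannot even be enumerated, and neither can the others.

Theorem 3 needs only one unary function symbol, whereas the proof of Theorem 4 uses a binary symbol to store the grid of counter values. We leave open whether soundness in the limit, under the empty background theory, is decidable for definite clauses whose function symbols all have arity at most one.
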